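# A Short Proof of the Characterization of String Extension Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A String Extension Learner maps each word it reads into a semi-lattice and conjectures the supremum of the values obtained. Kasprzik and Kötzing (2010) characterized these learners among the total computable ones in two ways. They are the set-driven, consistent, conservative and strongly monotone learners. They are also the learners that always conjecture the least language they can identify that contains the data, where their conjectures name pairwise different, uniformly enumerable languages.

We give a simpler, self-contained proof of this theorem. It rests on one identity, obtained by presenting two blocks of data in both orders. The semi-lattice is then given by inclusion of languages, so no operation has to be constructed and verified. We also derive the corresponding characterizations of String Extension Classes and of their subclasses.

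## 1 Introduction

In Gold's model of learning from positive data [Gol67], an algorithm reads an enumeration of a language, called a *text*, and outputs a hypothesis after each item. It *TxtEx-identifies* the language if, on every text for it, the hypotheses settle on a single correct one.

Heinz [Hei10] introduced String Extension Learning as a common explanation for the learnability of several language classes in this model. Kasprzik and Kötzing [KK10] generalized it to semi-lattices. Their main theorem [KK10, Theorem 14] shows that three descriptions of a learner are equivalent: (i) it computes suprema, (ii) it obeys four standard restrictions, and (iii) it outputs least consistent hypotheses. The theory is developed further by Heinz, Kasprzik and Kötzing [HKK12].¹

The proof in [KK10] follows the cycle (i) ⇒ (iii) ⇒ (ii) ⇒ (i). Its first step relies on earlier results on learnability, order isomorphism and decidability (Theorems 6, 10 and 13 there). Its second step invokes an external result on prudence. Its third step defines an operation on hypotheses through representatives, shows by a calculation with four finite sets that the operation is well defined, and obtains an order from the algebraic description of semi-lattices.

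We go around the cycle in the opposite direction. Then (i) ⇒ (ii) is immediate, every part of (iii) follows from identity (1) below, and (iii) ⇒ (i) amounts to the definition of a supremum. The order isomorphism theorem, the well-definedness calculation, the algebraic laws and the external result are no longer needed. Learnability and decidability become by-products.

Several ingredients come from [KK10]: the choice of the underlying set and of the map f, the formula for suprema, the membership test by mind changes, and the use of conservativeness to absorb data. That the order agrees with inclusion is their Theorem 10; we use it as a definition instead. Our convergence argument is the usual one for locking sequences [BB75]. Equivalence (2) below is a Galois connection, a classical device [Ore44], and closure operators have been applied to learning before, for example in [dBKTY07]. The contribution here is the shorter route through these ideas.

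Section 2 gives the definitions. Section 3 proves the main theorem (Theorem 4). Section 4 treats the companion result for classes [KK10, Theorem 15], whose statement needs some qualifications. No lattice theory beyond the definitions is required.

¹ Our comparisons refer to the proof in [KK10]. We have not been able to consult the full text of [HKK12].

## 2 Definitions and Basic Properties

Fix a non-empty countable alphabet Σ. Languages are subsets of Σ\*. The set Seq consists of the finite sequences of words and pause symbols #. We write ∅ for the empty sequence, σ ⋄ τ for concatenation, and content(σ) for the set of words occurring in σ. A word also stands for the corresponding sequence of length one.

Finite objects are identified with natural numbers by effective codings, and "ce" abbreviates "computably enumerable". An algorithm on a set V ⊆ ℕ of hypotheses is required to work for inputs from V.

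### String Extension Learning

In a partially ordered set (V, ⊑), an element s is the *supremum* ⨆S of a subset S iff the upper bounds of S are exactly the v with s ⊑ v. We call V an *upper semi-lattice* iff any two elements u, v have a supremum u ⊔ v.

**Definition 1.** A *String Extension Space* (SES) is a pair (V, f) such that

- V ⊆ ℕ is an upper semi-lattice with a least element and computable ⊔;²
- f : Σ\* → V is computable; and
- every element of V is the supremum of finitely many values of f.

For v ∈ V and σ ∈ Seq, put

$$L_f(v)=\{x\in\Sigma^*\mid f(x)\sqsubseteq v\},\qquad \varphi_f(\sigma)=\bigsqcup\{f(x)\mid x\in\mathrm{content}(\sigma)\}.$$

The function φ_f is a *String Extension Learner* (SEL), and {L_f(v) | v ∈ V} is a *String Extension Class* (SEC).

Note that range(φ_f) = V. For example, the finite sets of words, ordered by inclusion and with f(x) = {x}, form an SES whose class consists of all finite languages.

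**Definition 2.** A *learner* is a total computable function h : Seq → ℕ together with an *interpretation* L(·), which assigns a language to each v ∈ range(h). A *text* for a language A is an infinite sequence of words and pauses whose set of words is A. The learner *identifies* A iff, for every text for A, its values on the initial segments are eventually equal to one v with L(v) = A. The class of languages it identifies is TxtEx(h).

Every language has a text, so every member of TxtEx(h) has the form L(h(τ)).

**Definition 3.** A learner h is called as follows iff the stated condition holds for all σ, τ ∈ Seq and x ∈ Σ\*.

- *Set-driven:* content(σ) = content(τ) implies h(σ) = h(τ).
- *(Globally) consistent:* content(σ) ⊆ L(h(σ)).
- *(Locally) conservative:* x ∈ L(h(σ)) implies h(σ ⋄ x) = h(σ).
- *Strongly monotone:* L(h(σ)) ⊆ L(h(σ ⋄ x)).

A set-driven learner ignores pauses. For such a learner, the last two conditions therefore extend by induction from one appended word to any appended sequence.

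² The least element is implicit in [KK10], where it is needed as the value of φ_f(∅).

## 3 Properties of SELs

We prove the theorem for each fixed interpretation. Quantifying existentially over L(·) in each item gives [KK10, Theorem 14].³

**Theorem 4.** For a learner h with interpretation L(·), the following statements are equivalent.

(i) h = φ_f and L = L_f for some SES (V, f).

(ii) h is set-driven, consistent, conservative and strongly monotone.

(iii) L(·) is 1-1 and uniformly ce on range(h), and, for each σ ∈ Seq, L(h(σ)) is the ⊆-least member of TxtEx(h) containing content(σ).

When they hold, TxtEx(h) = {L(v) | v ∈ range(h)}, and L(v) is decidable uniformly in v ∈ range(h).

*Proof.* **(i) implies (ii).** The supremum φ_f(σ) depends only on content(σ) and grows with it, and L_f(v) grows with v. So h is set-driven and strongly monotone. It is consistent because a supremum is an upper bound. It is conservative because f(x) ⊑ φ_f(σ) gives φ_f(σ ⋄ x) = φ_f(σ) ⊔ f(x) = φ_f(σ).

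**(ii) implies (iii).** For all σ, τ ∈ Seq,

$$\mathrm{content}(\sigma)\subseteq L(h(\tau))\quad\Longrightarrow\quad h(\sigma\diamond\tau)=h(\tau\diamond\sigma)=h(\tau). \tag{1}$$

The first equality is set-drivenness and the second is conservativeness. We read off (iii) and the two final assertions.

(a) *Injectivity.* If L(h(σ)) = L(h(τ)), then by consistency (1) applies in both directions. Hence h(σ) = h(σ ⋄ τ) = h(τ).

(b) *Decidability.* By (1) and consistency, x ∈ L(h(τ)) iff h(τ ⋄ x) = h(τ). Given v ∈ range(h), a τ with h(τ) = v can be found by search.

(c) *Identification.* By consistency, every sufficiently long initial segment σ of a text for L(h(τ)) contains all words of τ. Set-drivenness and (1) then give h(σ) = h(σ ⋄ τ) = h(τ). Hence TxtEx(h) = {L(h(τ)) | τ ∈ Seq}.

(d) *Minimality.* By (c) and consistency, L(h(σ)) belongs to TxtEx(h) and contains content(σ). If L(h(τ)) also contains content(σ), then strong monotonicity and (1) give L(h(σ)) ⊆ L(h(σ ⋄ τ)) = L(h(τ)).

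**(iii) implies (i).** Let V = range(h) and f(x) = h(x). Define u ⊑ v iff L(u) ⊆ L(v). This is a partial order because L(·) is 1-1. By (iii), every L(v) belongs to TxtEx(h), so the description of L(h(σ)) as a least member gives

$$h(\sigma)\sqsubseteq v\quad\Longleftrightarrow\quad \mathrm{content}(\sigma)\subseteq L(v). \tag{2}$$

For σ = x, this says that f(x) ⊑ v iff x ∈ L(v), that is, L = L_f. The right side of (2) therefore says that v is an upper bound of {f(x) | x ∈ content(σ)}. So (2) states that h(σ) is the supremum of this set.

In particular, h(∅) is the least element, and each element of V is the supremum of finitely many values of f. Also by (2), h(σ ⋄ τ) ⊑ v iff both h(σ) ⊑ v and h(τ) ⊑ v. Thus h(σ) ⊔ h(τ) exists and equals h(σ ⋄ τ). It is computed from the two hypotheses by searching for preimages σ and τ. Hence (V, f) is an SES and h = φ_f. □

**Remark 5.** As in the proof in [KK10], the hypothesis space is range(h). One cannot require the interpretation in (iii) to be 1-1 and uniformly ce on all of ℕ.

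To see this, let k be a computable bijection from Σ\* onto an undecidable ce set K. Code the finite subsets of ℕ canonically, let V consist of the finite subsets of K under inclusion, and put f(x) = {k(x)}. By Theorem 4 and (b), any L(·) satisfying (iii) for φ_f agrees with L_f on V. So V already names every finite language. If L(·) were 1-1 on all codes, L({n}) would be a singleton for n ∈ K and infinite for n ∉ K. Uniform enumerability would then make the complement of K ce.

³ Item (ii) in [KK10] also says that h learns a class 𝓛, which is left unspecified. This imposes no further condition, since one may take 𝓛 = TxtEx(h).

## 4 Properties of SECs

The first three conditions of [KK10, Theorem 15] can now be treated quickly. We make explicit that the learner in (ii) identifies exactly the given class, and that every member of the class is named by a value of g in (iii).⁴

**Corollary 6.** For a class 𝓛 of languages, the following statements are equivalent.

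(i) 𝓛 is an SEC.

(ii) 𝓛 = TxtEx(h) for a set-driven, consistent, conservative and strongly monotone learner h.

(iii) There are a computable function g on finite sets of words and a uniformly ce bijection L(·) from range(g) onto 𝓛 such that, for each finite D, L(g(D)) is the ⊆-least member of 𝓛 containing D.

*Proof.* By Theorem 4, (i) and (ii) are equivalent and imply (iii), with g(content(σ)) = h(σ). Given (iii), put h(σ) = g(content(σ)) and order range(h) by inclusion of languages. Then (2) holds, and the argument following (2) gives (i). □

The fourth condition of [KK10, Theorem 15] asks for a set-driven, strongly monotone learner with uniformly decidable hypotheses. It is not literally equivalent to the others. A constant learner conjecturing the empty language meets it and identifies exactly {∅}. This is not an SEC, because x ∈ L_f(f(x)) in every SES. The condition does characterize the subclasses of SECs.

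**Theorem 7.** A class 𝓛 is contained in an SEC iff 𝓛 ⊆ TxtEx(h) for a set-driven, strongly monotone learner h with uniformly decidable hypotheses.

*Proof.* "⇒" follows from Theorem 4.⁵

"⇐": Identify words with natural numbers, and write A↾x for {y ∈ A | y < x}. For finite D, let H(D) = L(h(σ)), where content(σ) = D. Then H is monotone under inclusion. Define C(D) by recursion on x:

$$x\in C(D)\quad\Longleftrightarrow\quad x\in D\ \text{ or }\ x\in H\big(C(D){\upharpoonright}x\big). \tag{3}$$

The sets C(D) are uniformly decidable, and for finite D and E,

$$C(D)\subseteq C(E)\quad\Longleftrightarrow\quad D\subseteq C(E). \tag{4}$$

From left to right this holds because D ⊆ C(D). From right to left it follows from (3) by induction on x, as H is monotone.

By (4), it is decidable whether C(D) = C(E). Let g(D) be the least code of a finite E with C(E) = C(D), and interpret it as C(D). By (4) and Corollary 6, the sets C(D) form an SEC.

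It remains to show that this SEC contains each A ∈ 𝓛. Consider the increasing text for A, padded with pauses if A is finite. Since h identifies A, there is an n with H(A↾x) = A for all x ≥ n. By monotonicity, H(A↾x) ⊆ A for all x. Hence

$$x\in A\quad\Longleftrightarrow\quad x\in A{\upharpoonright}n\ \text{ or }\ x\in H(A{\upharpoonright}x).$$

So A satisfies the recursion (3) for D = A↾n, and therefore A = C(A↾n). □

⁴ Both points are needed. The class {∅} is a subclass of an SEC without being one. The class consisting of Σ\* and all finite languages has a least member above each finite set, but is not an SEC: by Theorem 4, each member of an SEC is the least member above some finite set.

⁵ To obtain a hypothesis space that is uniformly decidable on all of ℕ, replace h(σ) by the least code of a τ with h(τ) = h(σ), and interpret the code of any τ as L(h(τ)).

## 5 Conclusion and Outlook

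The characterization of String Extension Learners comes down to two observations. Exchanging two blocks of data shows that the four restrictions force least consistent hypotheses. A least consistent hypothesis is, by definition, a supremum with respect to inclusion.

The proof computes suprema by searching for data that produce the given hypotheses, so it yields no time bounds. A natural next question is which conditions on a learner make these suprema computable in polynomial time.
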